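# Complexity bounds for deterministic exact penalty methods with a limited number of penalty changes

Claude

*Autonomous unpublished manuscript*

This paper treats deterministic methods for Lipschitz convex programs that see subgradients only through the exact penalty function $f+cF_+$ and work in at most $K$ stages of constant $c$. We count the calls needed, uniformly in the dimension and in the Lagrange multiplier, to make the objective error and the constraint violation at most $\varepsilon$. For fixed $K$ this number is of order $\varepsilon^{-2-2/K}$ if $c$ never decreases, and of order $\varepsilon^{-2-2/(2^K-1)}$ if it may decrease. For nondecreasing $c$ and $K\ge\ln(1/\varepsilon)$ it is of order $\varepsilon^{-2}(1+\ln(1/\varepsilon)/\ln K)$. Thus a nondecreasing penalty attains the optimal order $\varepsilon^{-2}$ only with polynomially many changes, whereas $O(\ln^2(1/\varepsilon))$ changes suffice when decreases are allowed.

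## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\quad\text{subject to}\quad F(x)\le 0, \tag{1}$$

with convex $f,F:R^n\to R$, and its exact penalty function

$$P(x,c)=f(x)+cF(x)_+ .$$

We suppose that $f(x)\to+\infty$ as $|x|\to+\infty$ and that the Slater condition holds. We normalize the problem so that $f$ and $F$ are 1-Lipschitz and some solution $x^*$ lies in the unit ball $B$. Put $f^*=f(x^*)$. By the Slater condition there is a Lagrange multiplier, that is, a number $\mu\ge0$ with $f+\mu F\ge f^*$ on $R^n$.

Let $\mathcal P(\Lambda)$ be the class of such problems, in all dimensions, that have a multiplier $\mu\le\Lambda$. The value $\Lambda=\infty$ imposes no restriction. A point $x$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $F(x)\le\varepsilon$.

Each problem comes with arbitrary fixed selections $g_f(x)\in\partial f(x)$ and $g_F(x)\in\partial F(x)$. A *call* at $(x,c)$, where $c>0$, returns $f(x)$, $F(x)$ and the subgradient of $P(\cdot,c)$ given by

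$$G(x,c)=\begin{cases}g_f(x),&\text{if } F(x)\le0,\\ g_f(x)+c\,g_F(x),&\text{if } F(x)>0.\end{cases} \tag{2}$$

A *penalty method* is any deterministic rule that chooses each call from the earlier replies and finally returns a point. It may know $n$, $\varepsilon$ and $\Lambda$, and its memory and arithmetic are unlimited. A *stage* is a maximal run of consecutive calls with the same $c$. The method is *monotone* if $c$ never decreases.

Polak, Mayne and Wardi [12] and Kiwiel [4] gave nonsmooth exact penalty algorithms that adjust $c$ during the computation. Pham [11] combined such an adjustment with space dilation. His algorithm is a monotone penalty method in the above sense, and each change doubles $c$. His theorem states that $c$ changes finitely often and that all accumulation points solve (1). We ask how efficient any method of this kind can be made.

If $g_f$ and $g_F$ are available separately, Polyak's switching method [13] finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ steps whatever the multiplier (see also [9]). This order is optimal by Nemirovsky and Yudin [8]. In contrast, the subgradient method applied to $P(\cdot,2\Lambda)$ has the bound $O(\Lambda^2\varepsilon^{-2})$.

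Lan and Monteiro [5] and Necoara, Patrascu and Glineur [7] bounded the work of particular penalty schemes, and [7] shows by an example how large a quadratic penalty must be. Xu [14] used a cutting-plane search over the multipliers for smooth problems with few constraints. Lin and Zhang [6] developed a level method based on an exact penalty model. For penalty methods as defined above, we know of no earlier lower bound beyond the order $\varepsilon^{-2}$ of [8].

Let $N(K)$ be the least $N$ such that some penalty method finds an $\varepsilon$-solution of every problem in $\mathcal P(\Lambda)$ within $N$ calls and $K$ stages. Let $N^\uparrow(K)$ be the same number for monotone methods. For $\Lambda=\infty$, Theorems 5 and 8 give the following orders, both from above and from below.

| Methods | Number of stages | Order of the number of calls |
|---|---|---|
| monotone | $K$ fixed | $\varepsilon^{-2-2/K}$ |
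| monotone | $K\ge\ln(1/\varepsilon)$ | $\varepsilon^{-2}\,(1+\ln(1/\varepsilon)/\ln K)$ |
| all | $K$ fixed | $\varepsilon^{-2-2/(2^K-1)}$ |
| all | $K\ge C\ln^2(1/\varepsilon)$ | $\varepsilon^{-2}$ |

In the first and third rows the constants depend polynomially on $K$. In the other two rows they are absolute.

The lower bounds use the resisting oracle of [8] and a chain of linked coordinates like that of Arjevani and Shamir [1]. A lower bound built on a pair of convex functions with convex difference appears in [2]. The new element here is to put each link into $F$ and its mirror image into $f$, so that one direction cancels in (2) for a whole stage.

The upper bounds use two known ideas. The first is to average solutions obtained for neighbouring multipliers, as in Lagrangian relaxation (see, e.g., [3]). The second is to subtract an old subgradient of $f$, as in the Bregman iteration of [10].

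Section 2 describes four algorithms and Section 3 estimates their work. Section 4 constructs the examples that give the lower bounds.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, $u_+=\max\{u,0\}$, and $\pi$ for the projection onto $B$. The letter $C$ denotes positive absolute constants, not always the same. Throughout,

$$0<\varepsilon\le1/16,\qquad 16\le\Lambda\le\infty,\qquad \lambda=\min\{\Lambda,1/\varepsilon\},\qquad \ell=\ln(1/\varepsilon).$$

## 2. Algorithms

Call $x\in B$ *near* if $F(x)\le\varepsilon/2$, and *far* otherwise. Define

$$\varphi(x,c)=\begin{cases}f(x)-c\varepsilon/4,&\text{if $x$ is near},\\ P(x,c)-c\varepsilon/4,&\text{if $x$ is far}.\end{cases}$$

We say that $x$ is *$c$-good* if $\varphi(x,c)\le f^*$. One call at $x$ gives $\varphi(x,c)$ for all $c$. For a far point $x$ and a near point $y$ put

$$\operatorname{mix}(x,y)=y+\frac{\varepsilon}{2F(x)}\,(x-y).$$

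All the algorithms use the iteration

$$x_1=0,\qquad x_{t+1}=\pi(x_t-\eta h_t) \tag{3}$$

with various vectors $h_t$.

**Procedure SOLVE$(c,a)$**, for $1\le a\le c$. Make $m=\lceil(8c/(a\varepsilon))^2\rceil$ steps (3) with $h_t=G(x_t,c)$ and $\eta=1/(2c\sqrt m)$. Among $x_1,\dots,x_m$ return a point with the least value of $P(\cdot,c)$.

The second procedure imitates the coefficient $Qc$ while using only coefficients in $[c,2c)$.

**Procedure LIFT$(c,Q)$**, for $c\ge1$ and $Q\ge2$. Put

$$m=\lceil1024/\varepsilon^2\rceil,\quad \eta=1/(4c\sqrt m),\quad \theta=1-1/Q,\quad \kappa_i=(2-2^{-i})c .$$

Divide $m$ steps (3) into consecutive rounds $i=1,\dots,R$ of lengths $n_i=\lceil\theta^{1-i}\rceil$, shortening the last round if necessary.

STEP 0. Call $(0,\kappa_0)$, regard the point $0$ as round $0$, and set $i=1$.

STEP 1. Call the points of round $i-1$ again, with coefficient $\kappa_i$. Since (2) is affine in $c$, the two replies at each point determine $g_f$ there. Let $\bar g_{i-1}$ be the mean of these subgradients.

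STEP 2. Make the steps of round $i$ with $h_t=G(x_t,\kappa_i)-\theta_t\bar g_{i-1}$. Here $\theta_t=0$ if $x_t$ is near, and $\theta_t=1-\kappa_i/(Qc)$ if $x_t$ is far. If $i<R$, replace $i$ by $i+1$ and return to Step 1.

STEP 3. Give $x_t$ the score $\varphi(x_t,c)$ if it is near, and $\varphi(x_t,Qc)$ if it is far. Among $x_1,\dots,x_m$ return a point of least score.

**Algorithm 1** (monotone, $K$ stages). Put $Q=(8\lambda)^{1/K}$.

STEP 1. Compute $x^i=\mathrm{SOLVE}(Q^i,Q^i)$ for $i=1,2,\dots$ until $x^i$ is near.

STEP 2. Compute $u=\mathrm{SOLVE}(Q^i,Q^{i-1})$. If $u$ is far, return $\operatorname{mix}(u,x^i)$. If $u$ is near, return $u$ when $i=1$, and $\operatorname{mix}(x^{i-1},u)$ when $i>1$.

**Algorithm 2** ($K$ stages). Put $Q=(8\lambda)^{1/(2^K-1)}$, $i_-=0$, $i_+=2^K$.

STEP 1. Repeat $K$ times: put $i=(i_-+i_+)/2$ and $x^i=\mathrm{SOLVE}(Q^i,Q^{i-1})$; set $i_-=i$ if $x^i$ is far, and $i_+=i$ if it is near.

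STEP 2. Return $x^{i_+}$ if $i_-=0$, and $\operatorname{mix}(x^{i_-},x^{i_+})$ otherwise.

**Algorithm 3** (monotone, with a parameter $Q\ge2$).

STEP 1. Compute $x^i=\mathrm{LIFT}(Q^i,Q)$ for $i=0,1,\dots$ until $x^i$ is near.

STEP 2. Return $x^0$ if $i=0$, and $\operatorname{mix}(x^{i-1},x^i)$ otherwise.

**Algorithm 4.** Put $S=\lceil\log_2(8\lambda)\rceil$, $s=\lceil\varepsilon^{-2}/(S+1)\rceil$, $Q=80(S+1)$.

STEP 1. Run a single iteration (3) with $\eta=\varepsilon/8$ and $h_t=G(x_t,c_t)/(2c_t)$. The coefficient $c_t$ takes the values $2^S,2^{S-1},\dots,1$ in turn, and a stage is complete when $s$ of its calls have been at near points. Stop when the last stage is complete, or when the total number of calls at far points reaches $\lceil80/\varepsilon^2\rceil$.

STEP 2. Among the points called, let $y$ be a near point with least $f$, and let $x^c$ be a far point with least $\varphi(\cdot,c)$. Put $\psi(1)=\varphi(y,Q)$ and

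$$\psi(c)=\max\{\varphi(x^c,c),\ \varphi(y,Qc)\},\qquad c=2,4,\dots,2^S,$$

where the latter values are $+\infty$ if no far point was called. Choose $c$ minimizing $\psi$.

STEP 3. Compute $u=\mathrm{LIFT}(c,Q)$. If $u$ is far, return $\operatorname{mix}(u,y)$. If $u$ is near, return $u$ when $c=1$, and $\operatorname{mix}(x^c,u)$ when $c>1$.

## 3. Complexity of the algorithms

If $|h_t|\le L$ in (3), then $|x_{t+1}-x^*|^2\le|x_t-x^*|^2-2\eta\langle h_t,x_t-x^*\rangle+\eta^2L^2$. Hence, for every $m$,

$$\sum_{t=1}^m\langle h_t,x_t-x^*\rangle\le\frac1{2\eta}+\frac{m\eta L^2}2 . \tag{4}$$

For $\eta=1/(L\sqrt m)$ the right side equals $L\sqrt m$.

For $x\in B$ let $\alpha(x)=f^*-f(x)-\langle g_f(x),x^*-x\rangle$. Then $0\le\alpha(x)\le4$. Since $\langle g_F(x),x-x^*\rangle\ge F(x)$, we have

$$\langle G(x,c),x-x^*\rangle\ge P(x,c)-f^*+\alpha(x). \tag{5}$$

Also $|G(x,c)|\le1+c$.

LEMMA 1. i) *A near 1-good point is an $\varepsilon$-solution.*

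ii) *If $x$ is far, $y$ is near and both are $c$-good, then $\operatorname{mix}(x,y)$ is an $\varepsilon$-solution.*

iii) *If $c\ge8\lambda$, no far point is $c$-good.*

Proof. Assertion i) is immediate. For ii) put $\omega=\varepsilon/(2F(x))\in(0,1)$ and $z=\omega x+(1-\omega)y$. Convexity gives $F(z)\le\varepsilon$ and

$$f(z)-f^*\le\omega\,(c\varepsilon/4-cF(x))+(1-\omega)\,c\varepsilon/4=-c\varepsilon/4 .$$

For iii) let $x$ be far. If $\lambda=\Lambda$, then $P(x,c)-f^*\ge(c-\Lambda)F(x)>c\varepsilon/4$. If $\lambda=1/\varepsilon$, then $f(x)\ge f^*-2$ gives $P(x,c)-f^*>c\varepsilon/2-2\ge c\varepsilon/4$. ■

LEMMA 2. *SOLVE$(c,a)$ returns either a near $a$-good point or a far $c$-good point.*

Proof. By (4) with $L=2c$ and by (5), the returned point satisfies $P(x,c)-f^*\le2c/\sqrt m\le a\varepsilon/4$. It remains to use $f\le P(\cdot,c)$ and $a\le c$. ■

LEMMA 3. *Let $Q\ell\le5/\varepsilon$. Then LIFT$(c,Q)$ returns either a near $c$-good point or a far $Qc$-good point. It uses at most $C\varepsilon^{-2}$ calls and $6Q\ell$ stages.*

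Proof. There are at most $2m+2$ calls and $R+1$ stages. Since $\theta^{1-i}\ge e^{(i-1)/Q}$, we have $R+1\le Q\ln m+3\le6Q\ell$. In particular $R\le30/\varepsilon$.

Let $\bar\alpha_i$ be the mean of $\alpha$ over round $i$. For $u\in B$ the subgradient inequality gives $\langle g_f(u),x-x^*\rangle\le f(x)-f^*+\alpha(u)$. Averaging over round $i-1$, we obtain

$$\langle\bar g_{i-1},x_t-x^*\rangle\le f(x_t)-f^*+\bar\alpha_{i-1}.$$

As $c\le\kappa_i\le Qc$, we have $0\le\theta_t\le\theta$. So for $t$ in round $i$, (5) yields

$$\langle h_t,x_t-x^*\rangle\ge\Delta_t+\alpha(x_t)-\theta\bar\alpha_{i-1}. \tag{6}$$

Here $\Delta_t=f(x_t)-f^*$ if $x_t$ is near, and $\Delta_t=\frac{\kappa_i}{Qc}(P(x_t,Qc)-f^*)$ if $x_t$ is far.

Suppose that every score exceeds $f^*$. Then $\Delta_t>c\varepsilon/4$ for all $t$. With the convention $n_0=0$ we have $\theta n_i\le n_{i-1}+1$, and therefore

$$\sum_{i=1}^R(n_i\bar\alpha_i-\theta n_i\bar\alpha_{i-1})\ge\sum_{i=1}^R(n_i\bar\alpha_i-n_{i-1}\bar\alpha_{i-1}-4)\ge-4R .$$

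Sum (6) over $t$ and use (4) with $L=4c$. This gives

$$mc\varepsilon/4-4R<4c\sqrt m\le mc\varepsilon/8 .$$

Hence $R>m\varepsilon/32\ge32/\varepsilon$, a contradiction. So the least score is at most $f^*$. ■

LEMMA 4. *Step 1 of Algorithm 4 makes at most $C\varepsilon^{-2}$ calls, at least one of them at a near point. In Step 2, $\min\psi\le f^*$.*

Proof. Since $S\le3\ell$, there are at most $(S+1)s\le2\varepsilon^{-2}$ near calls. This proves the bound on the calls. If some near call has $f(x_t)\le f^*$, then $\psi(1)\le f^*$ and we are done. Assume that there is no such call.

Put $d_t=(P(x_t,c_t)-f^*)/(2c_t)$. Take any initial segment of the run in which no far point $x_t$ is $c_t$-good, and let it contain $v$ far calls. In this segment $d_t\ge0$ for near calls and $d_t>\varepsilon/8$ for far calls. By (4) with $L=1$ and by (5),

$$\sum_{\text{near}}d_t+\frac{v\varepsilon}{16}\le\frac4\varepsilon+\frac{\varepsilon}{16}\cdot2\varepsilon^{-2}<\frac5\varepsilon .$$

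Thus $v<80/\varepsilon^2$, so the limit on far calls is not reached in the segment. Moreover, a stage with coefficient $c'$ that is completed in the segment contains a near call with $d_t\le5/(\varepsilon s)\le5(S+1)\varepsilon$. The point of this call is $(Qc'/2)$-good, and so is $y$.

If no far point of the whole run is $c_t$-good, the stage $c'=1$ is completed, and $\psi(1)\le f^*$. Otherwise let $c$ be the coefficient at the first such point. By Lemma 1 iii), $c<2^S$, so the stage $c'=2c$ was completed earlier. Then $y$ is $Qc$-good and $\psi(c)\le f^*$. ■

THEOREM 5. *For all $K\ge1$:*

i) $\varepsilon^2N^\uparrow(K)\le C(K+\lambda^{2/K})$.

ii) $\varepsilon^2N^\uparrow(K)\le C(1+\ell/\ln K)$, *provided that $K\ge\ell$.*

iii) $\varepsilon^2N(K)\le CK\lambda^{2/(2^K-1)}$.

iv) $\varepsilon^2N(K)\le C$, *provided that $K\ge C_0\ell^2$, where $C_0$ is an absolute constant.*

Proof. i) By Lemma 2 and Lemma 1 iii), Step 1 of Algorithm 1 ends with $i\le K$. By Lemmas 1 and 2, each of the three possible outputs is an $\varepsilon$-solution. Step 2 continues the last stage, so there are at most $K$ stages. The number of calls is at most $K\lceil64\varepsilon^{-2}\rceil+\lceil64Q^2\varepsilon^{-2}\rceil$.

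iii) Algorithm 2 ends with $i_+=i_-+1$, and $i_-\ne2^K-1$ by Lemma 1 iii). Hence $x^{i_+}$ has been computed, and it is near and $Q^{i_-}$-good. If $i_->0$, then $x^{i_-}$ is far and $Q^{i_-}$-good. Lemma 1 applies. The number of calls is $K\lceil64Q^2\varepsilon^{-2}\rceil$.

In ii) and iv) we may assume that $\varepsilon$ is below any prescribed absolute constant, since otherwise i) with one stage suffices.

ii) Since $N^\uparrow$ is nonincreasing in $K$, it is enough to treat $K\le1/\varepsilon$.

If $K<(18\ell^2)^2$, then $\ln K\le C\ln\ell$. Apply i) with $K'=\lceil4\ell/\ln\ell\rceil\le K$ stages. Since $\lambda^{2/K'}\le\sqrt\ell$, we get $\varepsilon^2N^\uparrow(K)\le C\ell/\ln\ell$, as required.

If $K\ge(18\ell^2)^2$, use Algorithm 3 with $Q=\sqrt K$. Then $Q\ell\le K\le1/\varepsilon$, so Lemma 3 applies. By Lemmas 1 and 3 the algorithm returns an $\varepsilon$-solution after at most $\lceil\ln(8\lambda)/\ln Q\rceil$ runs of LIFT, which gives the bound on the calls. This number of runs is at most $3\ell$, so there are at most $18Q\ell^2\le K$ stages. Run $i$ uses increasing coefficients in $[Q^i,2Q^i)$, so the method is monotone.

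iv) In Algorithm 4 we have $Q\le C\ell$, so Lemma 3 applies for small $\varepsilon$. By Lemma 4, $y$ is $Qc$-good, and $x^c$ is $c$-good if $c>1$. By Lemmas 1 and 3 the output is an $\varepsilon$-solution. There are at most $C\varepsilon^{-2}$ calls and $S+1+6Q\ell\le C_0\ell^2$ stages. ■

## 4. Examples and lower bounds

Fix a penalty method with at most $N$ calls and $K$ stages. We may assume that it makes exactly $N$ calls and obeys its restrictions for arbitrary replies. Indeed, if it would stop early or break a restriction, we let it repeat its last call instead. Denote its calls by $(x_t,c_t)$ and its output by $x_{N+1}$.

The first lemma is the classical bound of [8]. We include it to fix a constant.

LEMMA 6. *If the method finds an $\varepsilon$-solution of every problem in $\mathcal P(\Lambda)$, then $\varepsilon^2N\ge1/32$.*

Proof. Let $f(x)=(|x|-\tfrac12)_+$ and $F(x)=2\varepsilon+\max_{t\le N+1}\langle e_t,x\rangle$, and let $g_F$ be the first maximizing $e_t$. Choose the unit vector $e_t$ after $x_t$ is announced, orthogonal to $x_1,\dots,x_t$ and $e_1,\dots,e_{t-1}$. Then the reply at $x_t$ does not depend on the later vectors, and $F(x_{N+1})\ge2\varepsilon$.

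Suppose that $N+1<1/(16\varepsilon^2)$. Then the point $-\sum e_t/(2\sqrt{N+1})$ is strictly feasible and minimizes $f$ on $R^n$. So the problem lies in $\mathcal P(\Lambda)$, with multiplier $0$, and the method fails on it. Hence $N+1\ge1/(16\varepsilon^2)\ge16$, which proves the assertion. ■

From now on let $\varepsilon^2N\ge1/32$, and put

$$M=900K^2\varepsilon\sqrt N,\qquad \Gamma=\frac{\lambda}{200K},\qquad T=\Big\lfloor\frac1{800\varepsilon^2}\Big\rfloor . \tag{7}$$

Note that $M>1$.

A *labelling rule* marks each stage as *initial*, *low* or *high*. It does so at the first call of the stage, knowing the coefficients up to and including that call. The initial stages must precede all others. We call the rule *winning* if every sequence $c_1,\dots,c_N$ allowed to the method falls under one of the following cases.

(a) All stages are initial, and their coefficients are at most $\Gamma$.

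(b) The initial stages have coefficients at most $\Gamma$, and there is $A\ge1$ with $MA\le\Gamma$ such that:

- at most $T$ calls in initial stages have $c_t>A$;
- low stages have coefficients at most $A$;
- high stages have coefficients at least $MA$.

LEMMA 7. *If $\Gamma\ge1$ and a winning rule exists, then the method fails to find an $\varepsilon$-solution of some problem in $\mathcal P(\Lambda)$ of dimension $n=2N+3K+1$.*

Proof. *The problem.* We first describe it in terms of the completed run. Let the stages have coefficients $\gamma_1,\dots,\gamma_k$, where $k\le K$, and let the first $J$ of them be initial, $0\le J\le k$. Put

$$b=2\varepsilon,\qquad\beta=\frac1{48\sqrt N},\qquad r=\frac1{12\sqrt K}.$$

Then $6\beta\le b$, because $\varepsilon^2N\ge1/32$.

We use linear functions $p_j,q_j$ $(1\le j\le J)$ and $y_j$ $(J\le j\le k)$ of the form $\langle e,x\rangle/r$. There are at most $3K$ of them. We also use linear functions $z_t$ $(1\le t\le N)$ of the form $\langle e,x\rangle/2$. Each function has its own vector $e$, and these vectors are orthonormal.

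Put $w_j=b\sum_{i\le j}(q_i-p_i)$, with $w_0=0$, and define the affine *pieces*

$$\begin{aligned}H_t&=z_t+w_{j-1}+b(1-p_j),&&\text{if call $t$ is in the initial stage $j$},\\ H_*&=w_J+b(1-y_J),\\ H_t&=z_t+w_J,&&\text{if call $t$ is in a stage $j>J$}.\end{aligned}$$

Order the pieces by $t$, placing $H_*$ between the two groups, and let $H$ be their maximum.

For a low stage put $s_j=1$ and $b_j=b$. For a high stage put $s_j=-1$ and $b_j=(\beta/K)\min\{1,\Gamma/\gamma_j\}$. Define

$$F=\beta+H+\sum_{j\le J}b\,(p_j-q_j)_++\sum_{j>J}b_j\,(y_{j-1}-s_jy_j)_+, \tag{8}$$

$$f=\tfrac12(|x|-\tfrac12)_++\sum_{j\le J}\gamma_jb\,(p_j+q_j)_++\sum_{j>J}\gamma_jb_j\,(y_{j-1}+s_jy_j)_+ . \tag{9}$$

The two terms with index $j$ form the *link* of stage $j$.

Both functions are convex. Subgradients are selected term by term. For $H$ we take the gradient of the first maximal piece. For a term $u_+$ we take $\nabla u$ where $u>0$, and $0$ elsewhere. We shall use the inequality

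$$w_J+\sum_{j\le J}b\,(p_j-q_j)_+\ge0 . \tag{10}$$

*Choice of the vectors.* The *hidden function* of stage $j$ is $q_j$ if $j\le J$, and $y_j$ if $j>J$. Regard $x_{N+1}$ as the first point of a stage $k+1$. The vectors are chosen during the run, at the following moments:

- for $z_t$, when $x_t$ has been announced;
- for $p_j$, when the first point of stage $j$ has been announced;
- for $y_J$, when the first point of stage $J+1$ has been announced;
- for the hidden function of stage $j$, when the first point of stage $j+1$ has been announced.

Each vector is orthogonal to all earlier vectors and to all points announced so far. The dimension $n$ is large enough for this. Thus a function chosen after the announcement of $x_t$ vanishes at $x_t$.

We claim that the reply to a call $t$ in stage $j$ is determined by the data already chosen, however the run continues.

First consider $H$. If $j\le J$, then at $x_t$ we have $w_J=w_j$ and $H_t=w_J+b$, and each later piece equals $w_J+b$ or $w_J$. If $j>J$, then $H_t$ and all later pieces equal $w_J$ at $x_t$. In both cases the first maximal piece is $H_t$ or an earlier one, and these pieces involve only functions already chosen. Also $H(x_t)\ge w_J(x_t)$, so (8) and (10) give

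$$F(x_t)\ge\beta>0 . \tag{11}$$

Hence $G(x_t,c_t)=g_f(x_t)+\gamma_jg_F(x_t)$.

Next consider the links. Those of earlier stages involve only functions already chosen. Those of later stages have zero arguments at $x_t$, so they contribute nothing.

The link of stage $j$ has the form $b'(u-v)_+$ in $F$ and $\gamma_jb'(u+v)_+$ in $f$. Here $u$ is already chosen and $\pm v$ is the hidden function. Since $v(x_t)=0$, the values of both terms are known. If $u(x_t)\le0$, they contribute nothing to $G$. If $u(x_t)>0$, they contribute

$$\gamma_jb'(\nabla u+\nabla v)+\gamma_jb'(\nabla u-\nabla v)=2\gamma_jb'\,\nabla u,$$

which does not involve $v$.

This proves the claim. So the construction can be carried out, and the method applied to the final problem reproduces the same run.

*The problem belongs to $\mathcal P(\Lambda)$.* In case (a) put $A=\Gamma$. In both cases the weights of the links are at most $b$ in (8) and at most $\Gamma b$ in (9).

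In $g_f(x)$ and in $g_F(x)$, each of the vectors $\nabla p_j,\nabla q_j,\nabla y_j$ therefore has a coefficient of modulus at most $2\Gamma b$. Together they contribute a vector of norm at most

$$2\Gamma b\sqrt{3K}/r\le84K\Gamma\varepsilon<1/2 .$$

The remaining part has norm at most $1/2$. So $f$ and $F$ are 1-Lipschitz. Clearly $f\ge0$, and $f(x)\to+\infty$ as $|x|\to+\infty$.

Define $\tilde x$ in the span of the chosen vectors by the following values:

- in an initial stage with $\gamma_j\le A$: $p_j=q_j=2$, and $z_t=0$ for its calls;
- in an initial stage with $\gamma_j>A$: $p_j=q_j=0$, and $z_t=-2b$ for its calls;
- $y_j=2$ for all $j$, and $z_t=-6\beta$ for the calls in stages $j>J$.

The second item concerns at most $T$ calls. Hence

$$|\tilde x|^2\le3K(2r)^2+T(4b)^2+N(12\beta)^2\le\tfrac1{12}+\tfrac2{25}+\tfrac1{16}<\tfrac14 .$$

At $\tilde x$ all $w_j$ vanish. The pieces up to and including $H_*$ equal $-b$, and the others equal $-6\beta$.

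In (8) only the high links are nonzero at $\tilde x$, and they sum to at most $4\beta$. Therefore $F(\tilde x)=\beta-b\le-b/2$ in case (a), and $F(\tilde x)\le\beta-6\beta+4\beta=-\beta$ in case (b). So the Slater condition holds.

In (9) only the initial links with $\gamma_j\le A$ and the low links are nonzero at $\tilde x$. Each is at most $4bA$, so

$$0\le f^*\le f(\tilde x)\le8\varepsilon KA\le1/25 . \tag{12}$$

By the first term of (9), every solution lies in $B$. Every multiplier satisfies $\mu\le f(\tilde x)/|F(\tilde x)|$. This is at most $8K\Gamma\le\Lambda$ in case (a), and at most $384K\varepsilon\sqrt N\,A\le MA\le\Lambda$ in case (b).

*The output is not an $\varepsilon$-solution.* Evaluate all functions at $x_{N+1}$, where $y_k=0$. By (8), (10) and $H\ge H_*$,

$$F\ge b(1-y_J)+b\sum_{j\text{ low}}(y_{j-1}-y_j).$$

It follows that

$$1=(1-y_J)+\sum_{j>J}(y_{j-1}-y_j)\le\frac Fb+\sum_{j\text{ high}}(y_{j-1}-y_j)_+ .$$

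If $F(x_{N+1})\le\varepsilon$, the last sum is at least $1/2$. This is impossible in case (a), where the sum is empty.

In case (b), each high link of $f$ has weight $\gamma_jb_j=(\beta/K)\min\{\gamma_j,\Gamma\}\ge\beta MA/K$. Using (7) and (12), we obtain

$$f(x_{N+1})\ge\frac{\beta MA}{2K}=\frac{900}{96}\,\varepsilon KA>9\varepsilon KA\ge f^*+\varepsilon .\qquad ■$$

It remains to supply winning rules.

THEOREM 8. *For all $K\ge1$:*

i) $\varepsilon^2N^\uparrow(K)\ge C^{-1}K^{-4}\lambda^{2/K}$.

ii) $\varepsilon^2N^\uparrow(K)\ge C^{-1}\big(1+\ln\lambda/\ln(K+\ln\lambda)\big)$.

iii) $\varepsilon^2N(K)\ge C^{-1}K^{-4}\lambda^{2/(2^K-1)}$.

iv) $\varepsilon^2N(K)\ge1/32$.

Proof. Let the method find an $\varepsilon$-solution of every problem in $\mathcal P(\Lambda)$, and put $D=\varepsilon^2N$. Lemma 6 gives $D\ge1/32$, which is iv).

Let the method be monotone, and put $\nu=\min\{K,\lceil N/(T+1)\rceil\}$. We show that

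$$M^\nu>\Gamma . \tag{13}$$

Suppose that $\Gamma\ge M^\nu$. Put $A_t=1$ for $t\le T+1$, and $A_t=\max\{1,c_{t-T-1}\}$ for $t>T+1$. Let $\tau$ be the first call with $c_\tau>MA_\tau$, and put $\tau=\infty$ if there is none. Since $A_t$ is nondecreasing, a finite $\tau$ is the first call of a stage. Mark the stages before $\tau$ as initial and all others as high.

For a call $t$ in stage $j$ put $\nu_t=\min\{j,\lceil t/(T+1)\rceil\}$. This is nondecreasing in $t$ and at most $\nu$. We prove by induction that

$$c_t\le M^{\nu_t}\ \text{ for } t<\tau,\qquad A_t\le M^{\nu_t-1}\ \text{ if $t\le\tau$ begins a stage}. \tag{14}$$

Let $t\le\tau$ begin a stage. If $t\le T+1$, then $A_t=1$. Otherwise the call $t-T-1$ lies in an earlier stage, so $\nu_{t-T-1}\le\nu_t-1$. The first inequality for that call then gives the second one for $t$. If $t<\tau$, then $c_t\le MA_t\le M^{\nu_t}$, and this bound persists through the stage. This proves (14).

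If $\tau=\infty$, (14) gives case (a). Otherwise case (b) holds with $A=A_\tau$. Indeed, the bounds by $\Gamma$ follow from (14). By monotonicity, $c_t\le A$ for $t\le\tau-T-1$, and $c_t>MA$ for $t\ge\tau$. So the rule is winning, and Lemma 7 contradicts the choice of the method. This proves (13).

Since $\nu\le K$ and $200K\le200^K$, (13) gives $900K^2\sqrt D>\lambda^{1/K}/200$. This is i).

Since $\nu\le800D+1\le832D$, (13) also gives

$$\ln\lambda<832D\ln(900K^2\sqrt D)+\ln(200K).$$

If $D\ge\ln\lambda$, ii) is clear. Otherwise both logarithms on the right are at most $C\ln(K+\ln\lambda)$. Together with $D\ge1/32$, this proves ii).

Now let the method be arbitrary, and suppose that $\Gamma\ge M^{2^K-1}$. Start with $i_-=0$ and $i_+=2^K$. When a stage with coefficient $\gamma$ begins, put $i=(i_-+i_+)/2$.

- If $\gamma>M^i$, mark the stage as high and set $i_+=i$.
- Otherwise set $i_-=i$. Mark the stage as initial if no high stage has yet occurred, and as low if one has.

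There are at most $K$ halvings, so $i_-<i_+$ remain integers. At the end, initial and low stages have coefficients at most $A=M^{i_-}\le\Gamma$. High stages have coefficients above $M^{i_+}\ge MA$.

If there is no high stage, case (a) holds. Otherwise $i_+\le2^K-1$, so $MA\le\Gamma$ and case (b) holds. Lemma 7 again gives a contradiction. Thus $M^{2^K-1}>\Gamma$, and iii) follows in the same way as i). ■

For $\Lambda=\infty$ we have $\lambda=1/\varepsilon$, and Theorems 5 and 8 give the table in Section 1. They also determine the best order for rules that multiply the coefficient.

COROLLARY 9. *Fix $p\ge2$. Consider monotone penalty methods that keep $1\le c\le\varepsilon^{-p}$ and at least double $c$ at each change. As $\varepsilon\to0$, the least number of calls with which such a method finds an $\varepsilon$-solution of every problem in $\mathcal P(\infty)$ is of order*

$$\frac1{\varepsilon^2}\cdot\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .$$

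Proof. Such a method has at most $1+p\log_2(1/\varepsilon)$ stages, so Theorem 8 ii) gives the lower bound. For small $\varepsilon$, Algorithm 1 with $K=\lceil4\ell/\ln\ell\rceil$ has $Q\ge2$ and $c\le8/\varepsilon$. It attains the bound by the proof of Theorem 5. ■

The lower bounds apply to the algorithm of [11], started at $0$ with any deterministic choice of trial steps, and with each function evaluation counted as a call. Its only further input is a positive number exceeding $2f(\bar x)$ for some feasible $\bar x$. The number $1$ serves for all our examples, by (12) and the proof of Lemma 6. Hence no deterministic change of its line search or space dilation that uses the same information can give the order $\varepsilon^{-2}$, as long as the penalty is doubled and stays polynomially bounded.

In all our examples every call is at an infeasible point; see (11). Theorem 8 therefore holds also for methods that receive the subgradient $g_f+cg_F$ of the Lagrangian in place of (2).

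The bounds depend on the penalty being exact. Suppose that $F$ is replaced by $F-\varepsilon/2$ in (2), and take $c=8/\varepsilon$. Use (3) with $h_t=G$ at near points and $h_t=G/c$ at far points. Then $|h_t|\le2$, and $\langle h_t,x_t-x^*\rangle>\varepsilon/4$ unless $x_t$ is a near $\varepsilon$-solution. By (4), one stage of $O(\varepsilon^{-2})$ calls then suffices. This is essentially the switching method.

Our examples are built against a deterministic method and have dimension proportional to $N$. We make no claim about randomized methods or about fixed dimension.

## References

[1] Arjevani Y., Shamir O. Communication complexity of distributed convex learning and optimization. *Advances in Neural Information Processing Systems* **28** (2015). arXiv:1506.01900.

[2] Dragomir R.-A., Taylor A. B., d'Aspremont A., Bolte J. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* **194** (2022). arXiv:1911.08510.

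[3] Jain K., Vazirani V. V. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* **48** (2001), 274–296.

[4] Kiwiel K. C. An exact penalty function algorithm for non-smooth convex constrained minimization problems. *IMA J. Numer. Anal.* **5** (1985), 111–119.

[5] Lan G., Monteiro R. D. C. Iteration-complexity of first-order penalty methods for convex programming. *Math. Program.* **138** (2013), 115–139.

[6] Lin Z., Zhang Z. Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization. arXiv:2609.03251, 2026.

[7] Necoara I., Patrascu A., Glineur F. Complexity of first order inexact Lagrangian and penalty methods for conic convex programming. arXiv:1506.05320, 2015.

[8] Nemirovsky A. S., Yudin D. B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

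[9] Nesterov Yu. Primal subgradient methods with predefined step sizes. *J. Optim. Theory Appl.* (2024). arXiv:2311.13838.

[10] Osher S., Burger M., Goldfarb D., Xu J., Yin W. An iterative regularization method for total variation-based image restoration. *Multiscale Model. Simul.* **4** (2005), 460–489.

[11] Pham T. Q. An exact penalty function algorithm using the operation of space dilation for constrained optimization with convex functions. *Control and Cybernetics* **16** (1987), No. 2.

[12] Polak E., Mayne D. Q., Wardi Y. On the extension of constrained optimization algorithms from differentiable to nondifferentiable problems. *SIAM J. Control Optim.* **21** (1983), 179–203.

[13] Polyak B. T. A general method of solving extremum problems. *Soviet Math. Dokl.* **8** (1967), 593–597.

[14] Xu Y. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
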